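# Automata or Integrators: A Dichotomy for Non-Exploding RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a Recurrent Neural Network (RNN) can be replaced, to any accuracy and on inputs of every length, by a deterministic finite automaton. The result covers all *non-exploding* dynamics on a compact state space. These include every linear recurrence with bounded states, and smooth non-linear recurrences whose first and second derivatives stay bounded through time. We prove that there is exactly one obstruction: an *integrator* that affects the output. An integrator is a continuous flow that arises as a limit of the network's transitions.

If there is no integrator at all, the state is recovered within $\epsilon$ from $\mathrm{polylog}(1/\epsilon)$ input tokens, selected online, whatever the input length. If no integrator affects the output, we obtain a prime decomposition theorem for the real-valued behaviour, which identifies exactly the simple groups needed to approximate it. For a linear layer with finitely many inputs, bounded states, and gates of spectral norm at most one, the dichotomy becomes an eigenvalue criterion. Its two sides are memory independent of the length $T$, and memory of order $\log T$ for infinitely many $T$. Finally, a piecewise-linear example shows that bounded Lipschitz constants alone do not give the dichotomy.

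## 1 Introduction

Recurrent Neural Networks, including State Space Models (SSMs) such as Mamba [Gu and Dao, 2023] and DeltaNet [Yang et al., 2024], are defined over the reals and run with finitely many bits. Studies of their expressivity therefore begin by choosing a precision regime, usually constant [Sarrof et al., 2024, Grazzi et al., 2025] or logarithmic in the input length [Merrill et al., 2024].

Metric Automata Theory [Dankowiakowski and Ronca, 2025] gives the constant regime a geometric form. If the state and input spaces have finitely many compact path-connected components, these components form a finite automaton. Algebraic Automata Theory then applies, and a robustness condition guarantees a floating-point implementation.

This leaves open the question on which the use of automata rests: *when is an RNN a finite automaton in the first place?* The components say nothing about what happens inside them, and a network with a connected state space is assigned a single state. The classical sufficient conditions are fading memory and contraction [Boyd and Chua, 1985, Hammer and Tiňo, 2003]. They exclude the long-term memory that makes state tracking possible.

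We answer the question for non-exploding dynamics (Definition 1), with arbitrary inputs and an arbitrary continuous output function.

- First, such a system is a uniform limit of finite automata if and only if it has no observable integrator (Theorem 1). No contraction, output margin, or tolerance to noise is assumed.
- Second, dynamics with no integrator at all can be replaced by a cache of polylogarithmically many tokens (Theorem 2).
- Third, the Krohn–Rhodes theorem extends to the real-valued behaviour of every such system without an observable integrator (Theorem 3).
- Fourth, for bounded linear layers with finitely many gates of norm at most one, integrators are detected by eigenvalues (Theorem 4).
- Finally, the dichotomy fails if one only bounds Lipschitz constants (Theorem 5).

The proof combines a factorisation forest theorem for compact monoids with a construction of flows in the style of Hilbert's fifth problem. Full proofs are in the appendices.

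## 2 Preliminaries

**Dynamical systems.** A *system* is a tuple $S=\langle X,U,f,x_0,h\rangle$. The state space $X\subseteq\mathbb R^d$ is compact, the input space $U$ is any set, $f:X\times U\to X$ is the dynamics function, $x_0\in X$, and $h:X\to\mathbb R^m$ is continuous. Its *dynamics* are $\langle X,U,f\rangle$. A word $w\in U^*$ induces a *transition* $f_w:X\to X$, and the output is $S(w)=h(f_w(x_0))$.

We compose maps from left to right. Thus $x\cdot s=s(x)$, the product $st$ applies $s$ first, and $f_{vw}=f_vf_w$. For $s:X\to\mathbb R^d$, we write $\|s\|=\sup_x|s(x)|$, and $\mathrm{Lip}(s)$ for the Lipschitz constant.

**Finite automata.** An *automaton* is deterministic, with finitely many states, inputs from $U$, and an output in $\mathbb R^m$ for each state. Its inputs induce only finitely many transformations, so an infinite $U$ is implicitly quantised. Regular languages over $U$ are defined by such automata and have the usual closure properties.

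A system $S$ is *finitely approximable* if, for every $\epsilon>0$, some automaton $A$ satisfies
$$|S(w)-A(w)|\le\epsilon\qquad\text{for all }w\in U^*.$$
Every deterministic implementation with a fixed number of bits is an automaton. So if $S$ is not finitely approximable, all such implementations have worst-case error above one positive constant.

**Algebraic Automata Theory.** An element $e$ of a semigroup is *idempotent* if $ee=e$. A *subgroup* is a subsemigroup that is a group, with any idempotent as its identity. A group *divides* a semigroup if it is a quotient of a subsemigroup. By Krohn and Rhodes [1965], every automaton is realised by a cascade of flip-flops and of simple groups that divide its transition monoid.

## 3 Automata and Integrators

### 3.1 Non-Exploding Dynamics

**Definition 1.** Dynamics are *non-exploding* if their transitions are Lipschitz and form a relatively compact set for the norm $\|s\|+\mathrm{Lip}(s)$. The closure $M$ of this set is their *limit monoid*.

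**Proposition 1.** *Dynamics are non-exploding in each of the following cases.*

1. *Every $f_u$ is affine.*
2. *$X$ is a finite disjoint union of compact convex sets with non-empty interior, every $f_u$ is $C^2$, and the first and second derivatives of $f_w$ are bounded independently of $w$.*

The first case covers every linear recurrence with bounded reachable states, by taking their closure as $X$. The second holds, for example, when finitely many $C^2$ maps are contractions on each convex piece. This is the situation of a $\tanh$ neuron that latches a bit.

### 3.2 The Dichotomy

**Definition 2.** An *integrator* is a non-constant continuous map $\gamma:[0,\infty)\to M$ with $\gamma(r+t)=\gamma(r)\gamma(t)$. It is *observable* if, for some words $a,b$, the function $t\mapsto h(x_0\cdot f_a\gamma(t)f_b)$ is non-constant.

The map $\gamma(0)$ need not be the identity. It retracts $X$ onto a set that contains a continuum, and $\gamma$ is a flow on that set. This formalises a continuous attractor along which inputs can move the state by arbitrarily small amounts.

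*Example 1 (rotation).* A rotation of the disc by an irrational multiple of $\pi$ has the whole circle group as its limit monoid. So it has an integrator.

*Example 2 (leak).* On the triangle $x,y\ge0$, $x+y\le1$, let $f_a(x,y)=(x/2,\,y+x/2)$ and $f_b(x,y)=(y,0)$. The transitions of $(a^nb)^{\lfloor t2^n\rfloor+1}$ converge to the integrator $\gamma(t)(x,y)=(e^{-t}(x+y),0)$.

*Example 3 (register).* On $[0,1]$, take the maps $x\mapsto x$, $x\mapsto x/2$ and $x\mapsto(x+1)/2$. These dynamics hold any real number forever, so their memory does not fade. They have no integrator, by Corollary 1 below.

**Theorem 1** (Dichotomy). *A system with non-exploding dynamics is finitely approximable if and only if it has no observable integrator.*

Necessity is a pumping argument. For sufficiency, rounding the state is not enough in general, since nothing contracts the rounding errors. We instead factorise each input into a tree of bounded height, and show that the middle parts of its long repetitive stretches can be ignored. The proof is in Appendices B and C.

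### 3.3 Memory Independent of the Length

**Theorem 2.** *Suppose non-exploding dynamics have no integrator. There are constants $C,H$ such that, for every $\epsilon\in(0,1/2)$, an online procedure maintains a subsequence $\tilde w$ of the input $w$ with*
$$|\tilde w|\le C\log^H(1/\epsilon)\qquad\text{and}\qquad\|f_w-f_{\tilde w}\|\le\epsilon .$$
*For finite $U$, the procedure uses $O(\log^H(1/\epsilon))$ bits.*

For a contraction, $\tilde w$ can be a window of the most recent tokens. In general the retained tokens may be arbitrarily old. The proof is in Appendix D.

### 3.4 Prime Decomposition of Real-Valued Behaviour

For $s,t\in M$, define
$$d(s,t)=\sup_{a,b\in M}\big|h(x_0\cdot asb)-h(x_0\cdot atb)\big|.$$
Identifying elements at distance zero gives the *observable monoid* $N$. It is the metric counterpart of the syntactic monoid, and it depends only on the function $w\mapsto S(w)$.

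**Theorem 3.** *Let $S$ have non-exploding dynamics and no observable integrator. Then all subgroups of $N$ are finite. Let $\mathcal P$ be the set of simple groups that divide one of them.*

1. *For every $\epsilon>0$, a cascade of flip-flops and groups from $\mathcal P$ approximates $S$ within $\epsilon$ on all inputs.*
2. *Each group in $\mathcal P$ divides the transition monoid of every sufficiently accurate automaton.*

*In particular, flip-flops suffice at every accuracy if and only if all subgroups of $N$ are trivial.*

The last statement is a real-valued form of Schützenberger's characterisation of the star-free languages. The proof is in Appendix E.

## 4 Results for SSMs and Piecewise-Linear RNNs

### 4.1 Linear Layers

Call a system a *bounded linear layer* if $U$ is finite, $f_u(x)=A_ux+b_u$, the reachable states are bounded, $X$ is their closure, and $h$ is the identity. Let $V$ be the span of the differences of reachable states. Write $A_w:V\to V$ for the linear part of $f_w$.

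**Theorem 4.** *For a bounded linear layer with $\|A_u\|_2\le1$ for all $u$, the following are equivalent.*

1. *The layer is finitely approximable.*
2. *It has no integrator.*
3. *Every eigenvalue of modulus one of every $A_w$ is a root of unity.*

*If they hold, accuracy $\epsilon$ takes $\mathrm{polylog}(1/\epsilon)$ bits at all lengths. If they fail, then for every sufficiently small fixed $\epsilon$, accuracy $\epsilon$ up to length $T$ takes at least $\frac12\log_2T-O(1)$ bits for infinitely many $T$, and $O(\log T)$ bits suffice. Given such a layer with rational coefficients, the conditions are decidable.*

**Corollary 1.** *A bounded linear layer whose gates are symmetric with spectrum in $(-1,1]$ has no integrator. Flip-flop cascades approximate it to every accuracy at all lengths.*

The corollary covers the gates of Mamba, and the DeltaNet gates $I-\beta kk^\top$ with $|k|=1$ and $0\le\beta<2$. At $\beta=2$, two reflections can compose to an irrational rotation.

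The norm bound in Theorem 4 is needed. The matrices of Example 2 are substochastic, so they satisfy condition 3, and yet there is an integrator. Finiteness of $U$ is needed too, since the maps $x\mapsto ux$ with $u\in(0,1)$ have an integrator on $[0,1]$. The proofs are in Appendix F.

### 4.2 Bounded Lipschitz Constants Do Not Suffice

**Theorem 5.** *There is a piecewise-linear system, with four inputs and a convex state space in $\mathbb R^3$, that has the following properties. Its transitions are uniformly Lipschitz. Their uniform closure contains no integrator. It is not finitely approximable.*

The system accumulates signed increments of a running maximum. See Appendix G.

## 5 Limitations

**Scope.** A deep network is covered when its joint dynamics are non-exploding. We do not derive this from properties of the individual layers. The results concern uniform approximation of outputs, so they do not address language recognition with vanishing margin.

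**Implementations.** The positive results provide a finite-state implementation, which need not be plain rounding of the given network. The constants in Theorem 2 depend on the dynamics. The negative results concern deterministic implementations and worst-case inputs.

## 6 Related Work

Casey [1996] and Maass and Orponen [1998] derive finite automata from tolerance to noise, and Rabin [1963] derives them from an isolated cut-point. Dankowiakowski and Ronca [2025] derive them from the components of the state space, and Nowak et al. [2026] from a finite arithmetic. Approximation at all lengths is known under contraction or incremental stability [Hammer and Tiňo, 2003, Girard et al., 2010, Miller and Hardt, 2019]. Chung et al. [2026] show that affine recurrences cannot correct errors along the directions that separate their symbolic states.

The closest earlier results concern probabilistic automata. Paz [1971] studies their approximation by deterministic automata and presents a counterexample due to Kesten. Chadha et al. [2018] give classes that can be approximated by regular languages. Example 2 is a *leak* in the sense of Fijalkow et al. [2015], who apply factorisation forests to automata without leaks. We are not aware of an earlier necessary and sufficient criterion of the kind in Theorem 1, even for linear dynamics.

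Integrators are a standard model of analogue memory [Seung, 1996], and they have been found in trained RNNs [Maheswaranathan et al., 2019]. Regarding Corollary 1, Petty et al. [2026] show that non-negative eigenvalues alone do not exclude periodic behaviour.

Our proofs build on several classical ideas. Theorem B.1 adapts the factorisation forest theorem of Simon [1990] and its usual proof by Green's relations. Lemma C.1 is the estimate used by Bochner and Montgomery [1946] to exclude small subgroups. Obtaining flows as limits of powers is standard in topological algebra [Mostert and Shields, 1960]. We use the theorems of Colcombet [2007, 2011] and of van Gool and Steinberg [2019] as stated in Appendix A. The latter extends work of Henckell [1988].

## 7 Future Work

We do not know whether an observable integrator always forces logarithmic memory along infinitely many lengths, as it does in Theorem 4. Randomised implementations need a different criterion, because a three-state probabilistic automaton reproduces Example 2 in expectation. Finally, Theorem 5 calls for a classification of the further obstructions that arise for piecewise-linear dynamics.

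## 8 Conclusions

A non-exploding RNN is a uniform limit of finite automata unless its output reveals an integrator. When it is such a limit, its observable monoid determines the primes needed to approximate it. This gives an exact range of validity, within this class, for the finite-state view of RNNs.

# Appendices

**Appendix A** collects background and proves Proposition 1. **Appendices B and C** contain the algebraic and the analytic parts of Theorem 1. **Appendices D to G** prove Theorems 2 to 5.

## A Additional Preliminaries

### A.1 Compact Monoids

By a *metric monoid* we mean a monoid with a compact metric $d$ satisfying $d(asb,atb)\le d(s,t)$. It follows that
$$d(st,s't')\le d(s,s')+d(t,t').$$
In a monoid $N$, write $s\le_J t$ if $s\in NtN$. The next two facts are standard [Carruth et al., 1983].

**Fact A.1.** A non-empty compact semigroup $\mathcal T$ has an idempotent $e$ such that $e\mathcal Te$ is a compact group. Consequently, a morphism from $\mathcal T$ onto a group is already surjective on the subgroup $e\mathcal Te$.

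**Fact A.2.** In a compact monoid $N$, if $s\le_J st$ then $s\in stN$, and if $t\le_J st$ then $t\in Nst$. Every non-empty closed subset of $N$ has a $\le_J$-maximal element.

### A.2 Finite Monoids

**Fact A.3** [Colcombet, 2007, 2011]. Let $\psi:U^*\to F$ be a morphism to a finite monoid. There are $H$ and an automaton that assigns a *level* in $\{1,\dots,H\}$ to each position of its input, on reading that position, with the following property. Suppose $i_0<\dots<i_n$ have the same level, and no position between them has a higher level. Let $\sigma_j$ be the image under $\psi$ of the factor at positions $i_{j-1}+1,\dots,i_j$. Then $\sigma_j\sigma_{j'}=\sigma_j$ for all $j,j'$.

Let $\mathbf H$ be a class of finite groups closed under subgroups, quotients and finite products. For a finite group $G$, let $K_{\mathbf H}(G)$ be its least normal subgroup with quotient in $\mathbf H$.

**Fact A.4** [van Gool and Steinberg, 2019]. Let $\psi:U^*\to F$ be a morphism onto a finite monoid. Let $\mathcal F$ be a family of non-empty subsets of $F$ that contains the singletons and is closed under set products and non-empty subsets. Suppose that $\bigcup K_{\mathbf H}(\mathcal G)\in\mathcal F$ for every subgroup $\mathcal G$ of $\mathcal F$. Then there is a morphism $\chi$ from $U^*$ onto a finite monoid with all subgroups in $\mathbf H$, such that $\psi(\chi^{-1}(y))\in\mathcal F$ for every $y$.

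Both facts are usually stated for finite alphabets. They apply to any $U$ after replacing each letter by its image in $F$.

### A.3 The Limit Monoid and Proof of Proposition 1

For non-exploding dynamics, fix $\Lambda\ge1$ bounding the Lipschitz constants on $M$, and let $D=\operatorname{diam}X$. Since $M$ is compact in the Lipschitz norm, *the Lipschitz and uniform topologies coincide on $M$*. The inequality
$$\|st-s't'\|\le\Lambda\|s-s'\|+\|t-t'\|$$
shows that $M$ is a monoid with continuous product.

The pseudometric $d$ of Section 3.4 is continuous, by uniform continuity on $M^3$. Hence $N$ is a metric monoid, and the quotient map $\pi:M\to N$ is a continuous morphism. Put $\varphi(w)=\pi(f_w)$. Transitions are dense in $M$, so
$$d(\varphi(v),\varphi(w))=\sup_{a,b\in U^*}|S(avb)-S(awb)|. \tag{1}$$
For the same reason, an integrator $\gamma$ is observable exactly when $\pi\circ\gamma$ is non-constant.

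*Proof of Proposition 1.* In case 1, the transitions form a bounded subset of a finite-dimensional space of maps on $X$.

In case 2, the Arzelà–Ascoli theorem gives every sequence of transitions a subsequence that is Cauchy in $C^1$. On each convex piece, the Lipschitz constant of $s-t$ is bounded by its derivative. Across pieces it is at most $2\|s-t\|/r$, where $r>0$ is the least distance between pieces. So the subsequence is Cauchy in the Lipschitz norm. $\square$

## B Finite Approximation of Compact Monoids

In this appendix $N$ is any metric monoid and $\varphi:U^*\to N$ is any morphism. We call $\varphi(w)$ the *value* of $w$, and write $B(e,\delta)$ for an open ball.

### B.1 Factorisation Forests

Given $\delta>0$, let $W_0$ consist of the letters and the empty word, and put
$$W_{j+1}=W_jW_j\ \cup\bigcup_{e\text{ idempotent}}\big(W_j\cap\varphi^{-1}B(e,\delta)\big)^+ .$$
These sets increase with $j$. The *height* of $w$ is the least $j$ with $w\in W_j$.

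**Theorem B.1.** *For every $\delta>0$, the height is bounded on $U^*$.*

*Proof.* **Choice of scale.** For $\eta\ge0$, let $Z_\eta$ be the closed set of quadruples $(p,a,y,y')\in N^4$ for which each of
$$d(py,p),\quad d(py',p),\quad d(y,aN),\quad d(y',aN),\quad d(y,NpN),\quad d(a,NyN)$$
is at most $2\eta$.

Consider a quadruple in $Z_0$. Since $y\le_J p=py$, Fact A.2 gives $y=cp$ for some $c$. Hence $yy=y$ and $yy'=y$. Since $y\in aN$ and $a\le_J y$, Fact A.2 gives $a\in yN$. Then $y'\in yN$, so $yy'=y'$. Thus $y=y'$, and this element is idempotent.

By compactness, there is $\eta>0$ such that, throughout $Z_\eta$, the element $y$ is at distance less than $\delta/2$ both from $y'$ and from some idempotent. Partition $N$ into $q$ cells of diameter at most $\eta$.

**First induction.** Let $C(w)$ be the set of cells that contain the value of a non-empty factor of $w$. We find a bound $H_c$ on the height of words with $|C(w)|\le c$, starting from $H_0=0$.

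Let $|C(w)|=c\ge1$. Cut $w=w_1\cdots w_nv$ greedily, where each $w_i$ is a shortest block with $C(w_i)=C(w)$, and $|C(v)|<c$. Removing the last letter of a block shows that its height is at most $H_{c-1}+1$.

If $z,z'$ are products of consecutive blocks, then $C(z)=C(z')$. So $z$ has a factor whose value is in the cell of $\varphi(z')$, and
$$d(\varphi(z),N\varphi(z')N)\le\eta. \tag{2}$$

Colour the cut after $w_i$, for $1\le i<n$, by the cells of $\varphi(w_1\cdots w_i)$ and $\varphi(w_{i+1})$. Fix a colour that occurs at least twice, and let $i<j$ be its first two cuts. Put
$$p=\varphi(w_1\cdots w_i),\qquad a=\varphi(w_{i+1}),\qquad y=\varphi(w_{i+1}\cdots w_j).$$
Let $y'$ be the value between any two cuts of this colour. The colouring gives the first four conditions for $(p,a,y,y')\in Z_\eta$, and (2) gives the last two. Therefore all such $y'$ lie in one ball $B(e,\delta)$ with $e$ idempotent.

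**Second induction.** We claim that a product of consecutive blocks whose inner cuts use at most $k$ colours has height at most $H_{c-1}+1+3k$. For $k=0$ it is a single block. Otherwise, split it at all inner cuts of one colour that occurs. Each piece uses at most $k-1$ colours. The middle pieces, if any, have values in one ball $B(e,\delta)$, so one step joins them. Two more steps attach the end pieces.

There are at most $q^2$ colours. After attaching $v$, we may take $H_c=H_{c-1}+3q^2+2$. $\square$

### B.2 Isolated Idempotents

Call $L\subseteq U^*$ *coverable* if, for every $\epsilon>0$, it is contained in a finite union of regular languages, each having a set of values of diameter at most $\epsilon$. Coverable languages are closed under subsets, finite unions and concatenation. The language $W_0$ is coverable, since $N$ is compact.

Call an open set $O\subseteq N$ *good* if $L^+$ is coverable whenever $L$ is coverable and $\varphi(L)\subseteq O$.

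**Lemma B.2.** *Let $C\subseteq N$ be closed, and suppose every idempotent in $C$ lies in a good set. Let $L$ be coverable. Let $P$ be the set of products $w_1\cdots w_n$, with $n\ge0$ and $w_i\in L$, such that $\varphi(w_i\cdots w_j)\in C$ for all $i\le j$. Then $P$ is coverable.*

*Proof.* Cover the idempotents of $C$ by finitely many good sets $O_1,\dots,O_k$. For small $\delta$, every ball $B(e,\delta)$ that has an idempotent centre and meets $C$ lies inside some $O_i$. Otherwise a limit of centres would be an idempotent of $C$ outside all the $O_i$.

Apply Theorem B.1 with $L$ as the alphabet. Let $P_j\subseteq P$ consist of the products of qualifying sequences of height at most $j$. Then $P_0$ is coverable. Factors of qualifying sequences qualify, so
$$P_{j+1}\subseteq P_jP_j\cup\bigcup_{i=1}^k\big(P_j\cap\varphi^{-1}O_i\big)^+.$$
By induction every $P_j$ is coverable, and $P=P_j$ for some $j$. $\square$

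A morphism $\psi$ from $U^*$ onto a finite monoid is *$\epsilon$-fine* if $\psi(v)=\psi(w)$ implies $d(\varphi(v),\varphi(w))\le\epsilon$.

**Theorem B.3.** *Suppose every idempotent $e\in N$ is an isolated point of $eNe$. Then $\epsilon$-fine morphisms exist for all $\epsilon>0$.*

*Proof.* It suffices to show that $U^*$ is coverable, because a morphism recognising all languages of a cover is then $\epsilon$-fine. Call an idempotent *bad* if it lies in no good set. If none is bad, apply Lemma B.2 with $C=N$ and $L=U$.

Otherwise the bad idempotents form a non-empty closed set. Let $e$ be $\le_J$-maximal in it, and choose $r>0$ with $B(e,r)\cap eNe=\{e\}$. We show that $B(e,r/2)$ is good, which is a contradiction.

**Products near $e$.** For $s_1,\dots,s_n\in B(e,r)$ we have $es_1\cdots s_ne=e$. Indeed, this element of $eNe$ is at distance less than $r$ from $es_1\cdots s_{n-1}e$, which equals $e$ by induction.

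Let $\mathcal T$ be the closed semigroup generated by $B(e,r)$. Then $e\mathcal Te=\{e\}$. So the closed ideal $K=\mathcal Te\mathcal T$ of $\mathcal T$ satisfies
$$ktk'=kk'\qquad(k,k'\in K,\ t\in\mathcal T). \tag{3}$$

**No idempotent $g\in\mathcal T\setminus K$ is bad.** We have $e=ege\le_J eg\le_J g$. If $g$ were bad, maximality would give $g\le_J e$. Fact A.2 would then give $g=ceg$ for some $c\in N$. Hence $geg=c(ege)g=ceg=g$, which puts $g$ in $K$.

**The cover.** Let $L$ be coverable with $\varphi(L)\subseteq B(e,r/2)$. A sufficiently fine cover gives a regular language $R\supseteq L$ with $\varphi(R)\subseteq B(e,r)$.

Fix $\epsilon>0$ and let $C=\{t\in\mathcal T:d(t,K)\ge\epsilon\}$. By the previous step, the language $P$ of Lemma B.2 is coverable. The set $\mathcal T\setminus C$ is an ideal of $\mathcal T$. So a sequence over $L$ qualifies for $P$ as soon as its total value lies in $C$.

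Let $Q$ and $Q'$ be the words of $PL$ and of $LP$, respectively, whose values are outside $C$. From a sequence over $L$, remove the shortest non-empty prefix with value outside $C$, if there is one. Then remove the shortest such suffix of the rest, if there is one. This shows
$$L^+\subseteq P\ \cup\ QP\ \cup\ QR^*Q'.$$
The first two terms are coverable.

Cover $Q$ by regular languages $R_i$ that meet $Q$ and have values of diameter at most $\epsilon$. Cover $Q'$ by languages $R'_j$ in the same way. The values of $R_i$ are within $2\epsilon$ of one element $k_i\in K$, and those of $R'_j$ are within $2\epsilon$ of one $k'_j\in K$. By (3), all values of the regular language $R_iR^*R'_j$ are within $4\epsilon$ of $k_ik'_j$. Since $\epsilon$ was arbitrary, $L^+$ is coverable. $\square$

## C Integrators and Proof of Theorem 1

Let $M$ be the limit monoid of non-exploding dynamics.

**Lemma C.1.** *Let $e\in M$ be idempotent and $s\in eMe$. If $\mathrm{Lip}(s^j-e)\le\rho$ for $1\le j<k$, then*
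$$\|s^k-e-k(s-e)\|\le\rho k\|s-e\|.$$

*Proof.* Since $es=se=s$, for $x\in X$ and $j\ge1$ we have
$$\big(s^{j+1}(x)-s^j(x)\big)-\big(s(x)-e(x)\big)=(s^j-e)(s(x))-(s^j-e)(e(x)).$$
The right side has norm at most $\rho\|s-e\|$. Sum over $1\le j<k$. $\square$

**Lemma C.2.** *Let $\pi:M\to N$ be a continuous morphism onto a metric monoid. Suppose an idempotent $g\in N$ is not isolated in $gNg$. Then there is an integrator $\gamma$ with $\pi\circ\gamma$ non-constant.*

*Proof.* **Closest lifts.** By Fact A.1, choose an idempotent $e\in\pi^{-1}(g)$ such that
$$G=e\,\pi^{-1}(g)\,e=eMe\cap\pi^{-1}(g)$$
is a group. Take $g_n\in gNg\setminus\{g\}$ converging to $g$. Let $s_n$ minimise $\ell_n=\|s_n-e\|$ over the non-empty compact set $eMe\cap\pi^{-1}(g_n)$. Then $\ell_n>0$.

Also $\ell_n\to0$. Indeed, if a subsequence of $(s_n)$ converges to $s$, then $s\in G$. Along it, the elements $s_ns^{-1}$ compete in the same minimisation and converge to $e$.

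**The flow.** With the convention $s_n^0=e$, we have $\|s_n^{j+1}-s_n^j\|\le\Lambda\ell_n$ for all $j\ge0$. So the maps $\gamma_n(t)=s_n^{\lfloor t/\ell_n\rfloor}$ satisfy
$$\|\gamma_n(t)-\gamma_n(t')\|\le\Lambda(|t-t'|+\ell_n).$$
Pass to a subsequence that converges at every rational $t$, and hence at every $t$. The limit $\gamma:[0,\infty)\to eMe$ is $\Lambda$-Lipschitz, with $\gamma(0)=e$ and $\gamma(r+t)=\gamma(r)\gamma(t)$.

**The flow survives the quotient.** Suppose $\pi\circ\gamma$ is constant, so that $\gamma$ takes values in $G$. Put $\rho=1/(4\Lambda^2)$. The two topologies on $M$ coincide, so there is $\tau>0$ such that
$$s\in M,\quad\|s-e\|\le\Lambda\tau\quad\Longrightarrow\quad\mathrm{Lip}(s-e)\le\rho.$$

For large $n$, let $k_n=\lfloor\tau/\ell_n\rfloor$ and $c_n=\gamma(\tau/k_n)\in G$. The first $k_n$ powers of both $s_n$ and $c_n$ are within $\Lambda\tau$ of $e$. Moreover $k_n\ell_n\le\tau$ and $k_n\|c_n-e\|\le\Lambda\tau$. Applying Lemma C.1 to both elements and subtracting gives
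$$k_n\|s_n-c_n\|\le\|s_n^{k_n}-\gamma(\tau)\|+2\rho\Lambda\tau .$$
The first term on the right tends to zero, and $k_n\ell_n\to\tau$. Therefore
$$\|s_nc_n^{-1}-e\|\le\Lambda\|s_n-c_n\|\le\big(\tfrac12+o(1)\big)\ell_n .$$
But $s_nc_n^{-1}\in eMe\cap\pi^{-1}(g_n)$. This contradicts the minimality of $\ell_n$. $\square$

*Proof of Theorem 1.* Suppose there is no observable integrator. By Lemma C.2, the observable monoid satisfies the hypothesis of Theorem B.3. Take an $\epsilon$-fine morphism $\psi$. The automaton that tracks $\psi(w)$, and outputs $S(v)$ for a fixed word $v$ with $\psi(v)=\psi(w)$, has error at most $\epsilon$ by (1).

Conversely, let $\gamma,a,b$ be as in Definition 2. Put $o(t)=h(x_0\cdot f_a\gamma(t)f_b)$, and fix $t$ with $o(t)\ne o(0)$. An automaton with $n$ states gives the same output on $av^{n!}b$ and $av^{j\,n!}b$, for every word $v$ and every $j\ge1$.

Let $f_v$ tend to $\gamma(t/(j\,n!))$. The outputs of $S$ on these two words tend to $o(t/j)$ and $o(t)$. Letting $j\to\infty$, the automaton has worst-case error at least $|o(t)-o(0)|/2$, whatever $n$ is. $\square$

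## D Token Caches and Proof of Theorem 2

Give $M$ the metric $d(s,t)=\sup_{b\in M}\|sb-tb\|$. It lies between $\|s-t\|$ and $\Lambda\|s-t\|$, and it makes $M$ a metric monoid. There is no integrator, so Lemma C.2 and Theorem B.3 apply with $N=M$.

The two topologies on the compact set $M$ coincide. So a sufficiently fine morphism $\psi:U^*\to F$ has the following property. On each set
$$\mathcal T_\sigma=\overline{\{f_w:\psi(w)=\sigma\}},$$
we have $\mathrm{Lip}(s-t)\le1/2$. Also $\mathcal T_\sigma\mathcal T_{\sigma'}\subseteq\mathcal T_{\sigma\sigma'}$.

**Lemma D.1.** *Let $B\subseteq F$ satisfy $\sigma\sigma'=\sigma$ for all $\sigma,\sigma'\in B$, and let $\mathcal T=\bigcup_{\sigma\in B}\mathcal T_\sigma$. If $a$ and $b$ are products of $k$ elements of $\mathcal T$, and $c\in\mathcal T$, then*
$$\|acb-ab\|\le3\Lambda D\,2^{-k}.$$

*Proof.* The set $\mathcal T$ and each $\mathcal T_\sigma$ with $\sigma\in B$ are compact semigroups, so they contain idempotents.

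Let $e\in\mathcal T_\sigma$ be idempotent, $t\in\mathcal T$, and $s=ete$. All powers of $s$ lie in $\mathcal T_\sigma$. Lemma C.1 with $\rho=1/2$ gives $j\|s-e\|/2\le D$ for all $j$. Hence $ete=e$. It follows that $et$ and $te$ are idempotent. For a second idempotent $g\in\mathcal T$, it also follows that $etg=et(geg)=eg$.

Let $Z$ be the set of points fixed by some idempotent of $\mathcal T$. It is compact. It is invariant under $\mathcal T$, because $et$ is idempotent.

*Each $t\in\mathcal T$ at least halves the distance to $Z$.* Let $z=z\cdot e$ be a point of $Z$ nearest to $x$. Say $t\in\mathcal T_\sigma$, pick an idempotent $g\in\mathcal T_\sigma$, and put $t'=get\in\mathcal T_\sigma$. Then $x\cdot t'\in Z$, and $z\cdot t'=z\cdot eget=z\cdot t$. So
$$|t(x)-t'(x)|=|(t-t')(x)-(t-t')(z)|\le|x-z|/2.$$

Call $x,x'$ *twins* if $g(x)=g(x')$ for every idempotent $g\in\mathcal T$.

*Each $t\in\mathcal T$ maps twins to twins and at least halves their distance.* The first claim holds because $tg$ is idempotent. For the second, pick an idempotent $g$ in the same $\mathcal T_\sigma$ as $t$. Then $t(x)-t(x')=(t-g)(x)-(t-g)(x')$.

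Now let $x\in X$. The point $x\cdot a$ is within $D2^{-k}$ of some $z\in Z$. The points $z$ and $z\cdot c$ are twins, since $ecg=eg$. So $|z\cdot cb-z\cdot b|\le D2^{-k}$. Both $cb$ and $b$ are $\Lambda$-Lipschitz, which gives the bound $(2\Lambda+1)D2^{-k}$. $\square$

*Proof of Theorem 2.* Fix $k\ge1$, and assign levels to the input positions by Fact A.3.

**The subsequence.** For a factor $v$ whose positions have levels at most $j$, define $\mathrm{red}_j(v)$ recursively. For $j=0$, both are empty. If $v$ has no position of level $j\ge1$, put $\mathrm{red}_j(v)=\mathrm{red}_{j-1}(v)$. Otherwise write
$$v=v_0u_0\,(v_1u_1)\cdots(v_nu_n)\,v_{n+1},$$
where the $u_i$ are the letters of level $j$. If $n>2k$, keep only the first $k$ and the last $k$ bracketed blocks. Then replace each remaining $v_i$ by $\mathrm{red}_{j-1}(v_i)$. Put $\tilde w=\mathrm{red}_H(w)$.

**Length and error.** At most $2k+2$ of the $v_i$ and $2k+1$ of the $u_i$ remain. By induction, $|\tilde w|<(2k+2)^H$.

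By Fact A.3, Lemma D.1 applies to the deletion. Let $E_j$ be the supremum of $d(f_v,f_{\mathrm{red}_j(v)})$. Then $E_0=0$ and
$$E_j\le3\Lambda^2D\,2^{-k}+(2k+2)E_{j-1}.$$
So $E_H\le3\Lambda^2D(2k+2)^H2^{-k}$. This is at most $\epsilon$ for some $k=O(\log(1/\epsilon))$.

**The online procedure.** Keep one list of words for each level. On reading a letter of level $j$, concatenate the lists $j-1,\dots,1$ and the new letter. Append the result to list $j$ as one entry, and clear the lower lists. If list $j$ now has $2k+2$ entries, delete entry number $k+2$.

The concatenation of the lists $H,\dots,1$ is always $\tilde w$. Besides its letters, the procedure stores only the boundaries of the entries and lists, and the state of the automaton of Fact A.3. $\square$

## E Prime Decomposition and Proof of Theorem 3

By Lemma C.2, each idempotent $e$ is isolated in $eNe$. The maximal subgroup at $e$ is therefore discrete. It is also compact, so it is finite.

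Let $\mathbf H$ be the class of finite groups whose simple divisors all lie in $\mathcal P$. It is closed under subgroups, quotients and finite products, and it contains all subgroups of $N$.

For an $\epsilon$-fine morphism $\psi:U^*\to F$, let $R\subseteq F\times N$ be the closure of $\{(\psi(w),\varphi(w)):w\in U^*\}$. It is a compact monoid that projects onto both factors. Two of its elements with the same first coordinate have second coordinates within $\epsilon$.

**Part 1.** Theorem B.3 provides an $\epsilon$-fine $\psi$. Put $F_s=\{\sigma:(\sigma,s)\in R\}$, and let $\mathcal F$ consist of the non-empty subsets of the sets $F_s$. This family contains the singletons and is closed under products and non-empty subsets. We check the remaining hypothesis of Fact A.4.

Let $\mathcal G$ be a subgroup of $\mathcal F$. The compact semigroup
$$\{(Z,s)\in\mathcal G\times N:Z\subseteq F_s\}$$
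projects onto $\mathcal G$. By Fact A.1, so does one of its subgroups $\Gamma$. The second projection maps $\Gamma$ onto a subgroup of $N$, with identity $e$ say. Let $\Gamma_0$ be its kernel, so that $\Gamma/\Gamma_0\in\mathbf H$.

The image of $\Gamma_0$ in $\mathcal G$ is a normal subgroup with quotient in $\mathbf H$. It therefore contains $K_{\mathbf H}(\mathcal G)$. All its members are subsets of $F_e$, so $\bigcup K_{\mathbf H}(\mathcal G)\subseteq F_e$, as required.

Let $\chi$ be the morphism given by Fact A.4. If $\chi(v)=\chi(w)$, then $\psi(v)$ and $\psi(w)$ lie in a common $F_s$. So $\varphi(v)$ and $\varphi(w)$ are both within $\epsilon$ of $s$. Thus $\chi$ is $2\epsilon$-fine, and its automaton approximates $S$ within $2\epsilon$. The Krohn–Rhodes theorem realises this automaton by flip-flops and groups from $\mathcal P$.

**Part 2.** Let $G$ be a non-trivial subgroup of $N$. Suppose an automaton has error less than half the least distance between distinct elements of $G$. Form $R$ from its transition morphism $\psi:U^*\to F$. By (1), the first projection is injective on the semigroup $R\cap(F\times G)$. The second projection maps this semigroup onto $G$. So $G$ divides $F$, and so does every simple divisor of $G$.

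The final statement of the theorem follows, because the transition monoid of a flip-flop cascade has only trivial subgroups. $\square$

## F Linear Layers and Proof of Theorem 4

We call a linear map $A:V\to V$ with $\|A\|_2\le1$ a *contraction*. Let
$$I(A)=\{x:|Ax|=|x|\}=\ker(\mathrm{id}-A^\top A).$$
Let $\iota(A)$ be the restriction of $A$ to $I(A)$, viewed as a partial map. Let $\nu(A)<1$ be the norm of $A$ on $I(A)^\perp$.

A product of contractions preserves the length of a vector exactly when each factor does so in turn. Hence $w\mapsto\iota(A_w)$ is a morphism into the monoid of partial linear isometries. Call $\dim I(A_w)$ the *dimension* of $w$. Factors of $w$ have at least the dimension of $w$.

The next lemma is a Burnside-type statement in the spirit of McNaughton and Zalcstein [1975].

**Lemma F.1.** *Condition 3 holds if and only if the monoid $\{\iota(A_w):w\in U^*\}$ is finite.*

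*Proof.* Suppose $A_w$ has an eigenvalue of modulus one that is not a root of unity. The real and imaginary parts of an eigenvector lie in every $I(A_w^n)$, and the maps $\iota(A_w^n)$ are all distinct.

Now assume condition 3. We show, by downward induction on $r$, that words of dimension at least $r$ have finitely many images. This is vacuous for $r>\dim V$.

Cut such a word greedily into shortest non-empty blocks of dimension exactly $r$, followed by a remainder that is empty or has larger dimension. A block without its last letter is also empty or of larger dimension. Since $U$ is finite, the blocks and remainders have finitely many images by induction.

The whole word has dimension at least $r$, so the range of each block equals the domain of the next. The blocks thus form a path in a fixed finite graph, whose vertices are $r$-dimensional subspaces and whose edges are isometries.

A closed path gives an orthogonal map that is a restriction of some $A_v$. By condition 3 it has finite order. So every edge inside a strongly connected component is inverted by some path. The closed paths at a vertex then give a finitely generated torsion group of matrices, which is finite by Schur's theorem. The paths between two vertices of a component give a translate of that group. A path changes component a bounded number of times, so paths give finitely many maps. $\square$

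**Condition 3 implies condition 2.** For a partial isometry $\alpha$ and $\theta<1$, let $\mathcal A(\alpha,\theta)$ be the set of contractions with $\iota(A)=\alpha$ and $\nu(A)\le\theta$. This set is compact, and $\nu$ is continuous on contractions with a fixed $\iota$. We use two observations.

- Compositions of members of $\mathcal A(\alpha,\theta)$ and $\mathcal A(\beta,\theta)$ lie in $\mathcal A(\alpha\beta,\theta')$ for some $\theta'<1$, by compactness.
- If $\alpha$ is idempotent, it is the identity on its domain $W$. A contraction that fixes $W$ pointwise preserves $W^\perp$. So $\mathcal A(\alpha,\theta)$ is closed under products.

Apply Theorem B.1 to the finite monoid of Lemma F.1, with the discrete metric and $\delta=1/2$. Induction on the height gives one $\theta<1$ with $\nu(A_w)\le\theta$ for all $w$. Thus the linear parts of all elements of $M$ lie in finitely many disjoint compact sets $\mathcal A(\alpha,\theta)$.

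Let $\gamma:[0,\infty)\to M$ be continuous with $\gamma(r+t)=\gamma(r)\gamma(t)$, and put $e=\gamma(0)$. By connectedness, the linear parts of all $\gamma(t)$ have the same $\iota$. The linear part of $e$ fixes the differences of points of $e(X)$, so the linear part of $\gamma(t)$ does too. Hence $\gamma(t)$ acts on the bounded invariant set $e(X)$ as a translation, which must be zero. So $\gamma(t)=e\gamma(t)=e$, and there is no integrator.

**Condition 2 implies condition 1.** This is Theorem 2, which also gives the memory bound.

**Failure of condition 3.** Let $A_w$ have the eigenvalue $\lambda=e^{2\pi i\vartheta}$, with $\vartheta$ irrational. Since $\lambda\neq1$, a left eigenvector extends to a non-constant complex affine function $\zeta$ on the affine hull of $X$ with $\zeta(f_w(x))=\lambda\zeta(x)$. After scaling, $\zeta(S(a))=1$ for some word $a$. Then $\zeta(S(aw^j))=\lambda^j$. Choose $\epsilon$ so small that $\zeta$ differs by less than $1$ at states within $2\epsilon$ of each other.

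Let $q$ be the denominator of a continued-fraction convergent of $\vartheta$. For $1\le p<q$, the distance from $p\vartheta$ to the integers exceeds $1/(2q)$. So there is $m\le q$ for which $mp\vartheta$ is at distance at least $1/4$ from the integers, and hence $|\lambda^{mp}-1|\ge\sqrt2$.

An automaton with fewer than $q$ states reaches the same state on $aw^j$ and $aw^{j+p}$, for some $0\le j<j+p<q$. It then gives the same output on $aw^j$ and $aw^{j+mp}$. It therefore errs by more than $\epsilon$ on a word of length at most $T=|a|+|w|(q+q^2)$. There are infinitely many such $q$. This proves the lower bound and the failure of condition 1.

For the upper bound, round the state after each step to a net in $X$ of mesh $\epsilon/(\Lambda T)$. Each rounding changes the final state by at most $\epsilon/T$, and the net has $O((T/\epsilon)^d)$ points.

**Decidability.** Compute $V$ by linear algebra. Then run two searches in parallel. One looks for a word that violates condition 3. The other generates the monoid of Lemma F.1 until it is closed under the letters. Both use exact algebraic arithmetic, and exactly one of them halts. $\square$

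*Proof of Corollary 1.* For these gates, $|A_ux|=|x|$ implies $A_ux=x$. So every $\iota(A_w)$ is the identity on its domain. The only possible eigenvalue of modulus one is then $1$, and Theorem 4 excludes integrators.

By the proof above, $\iota$ is also a partial identity for every element of $M$. Let $s$ belong to a subgroup of $M$ with identity $e$. Both $s$ and its inverse are non-expansive, so $s$ is an isometry of $e(X)$. It is therefore a translation of $e(X)$, and $s=e$. By Fact A.1, every subgroup of $N$ is the image of a subgroup of $M$, so it is trivial. Theorem 3 applies. $\square$

## G A Piecewise-Linear System and Proof of Theorem 5

Let $X=\{(y,m,x):0\le y\le1,\ |x|\le m\le1\}$. The initial state is $(0,0,0)$ and the output is $x$. A *digit* $b\in\{0,1\}$ replaces $y$ by $(y+b)/2$. The two *signs* $\oplus$ and $\ominus$ act by
$$(y,m,x)\mapsto\big(0,\ m',\ x\pm(m'-m)\big),\qquad m'=\max(m,y).$$

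**Lipschitz constants.** Digits are non-expansive. After the first sign, $y$ no longer depends on the initial state. For fixed $y$, a sign is non-expansive on $(m,x)$ in the $\ell^1$ norm, because the absolute changes of $m'$ and of $m'-m$ add up to that of $m$. So only the first sign can expand distances, and the transitions are uniformly Lipschitz.

**No integrator.** Every element $s$ of the uniform closure has the form
$$(y,m,x)\mapsto\big(\alpha y+c,\ \max(m,\mu(y)),\ x'\big),$$
where $|x'-x|$ is at most the increase of $m$. Either $s$ is the identity or $0\le\alpha\le1/2$.

The identity is thus isolated, so an integrator $\gamma$ would avoid it. Since $\gamma(t)=\gamma(t/k)^k$ for all $k$, every $\gamma(t)$ would have $\alpha=0$. An element $s$ with $\alpha=0$ satisfies $s^3=s^2$. Indeed, one application gives $y=c$, a second gives $m\ge\mu(c)$, and a third changes nothing. Hence, for $k\ge2$,
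$$\gamma(t)=\gamma(t/k)^k=\gamma(2t/k).$$
Letting $k\to\infty$ gives $\gamma(t)=\gamma(0)$.

**No approximation.** Consider an automaton whose transition monoid has $n$ elements. For $0\le i<2^l$, let $v_i$ be a digit word that takes $y$ from $0$ to $i2^{-l}$.

Put $i_1=0$. Let $j_r$ be the last index for which $v_{j_r}$ and $v_{i_r}$ induce the same transformation of the automaton, and put $i_{r+1}=j_r+1$. This exhausts the indices in at most $n$ rounds. The automaton cannot distinguish
$$w=\prod_r\big(v_{i_r}\oplus v_{j_r}\ominus\big)\qquad\text{from}\qquad w'=\prod_r\big(v_{j_r}\oplus v_{j_r}\ominus\big).$$

On both words, $m$ increases by $1-2^{-l}$ in total. On $w'$ all of this increase has sign $\oplus$. On $w$ at most $n2^{-l}$ of it does. So $S(w')\to1$ and $S(w)\to-1$ as $l\to\infty$. Every automaton therefore has worst-case error at least $1$. $\square$
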